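# A sharp threshold for generalized cross-validation in functional linear expectile and quantile regression

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Degrees of freedom; expectile regression; functional data analysis; generalized cross-validation; quantile regression; reproducing kernel Hilbert space.

*MSC 2020:* Primary 62G08; secondary 62R10.

*Abstract:* Penalized expectile and quantile estimators are commonly tuned by versions of generalized cross-validation. We determine when this works in the scalar-on-function linear model with a fixed slope in a reproducing kernel Hilbert space. We assume eigenvalues asymptotic to a multiple of $j^{-2r}$, a variance bound for quadratic forms of the predictor, and possibly heteroscedastic errors with smooth positive conditional densities and four moments. The outcome is governed by an explicit index $\kappa$ of the loss, the criterion and the marginal error law. Consider a geometric grid that extends into undersmoothing while keeping the effective dimension $o(n)$. If $\kappa<4r/(2r+1)$, the selected estimator is within a constant factor of the best on the grid. If $\kappa>4r/(2r+1)$, the smallest penalty is selected with probability tending to one. When the predictor has independent sub-Gaussian scores and the effective dimension may reach a small fixed fraction of $n$, the same threshold separates the rate $n^{-2r/(2r+1)}$ from inconsistency. With Gaussian errors independent of the predictor, the standard criteria fail for every $r$ at expectile levels $\tau\ge0.95$ and at quantile levels $\tau\ge0.8$. On grids of the first kind, a corrected criterion is asymptotically optimal at every fixed level.

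## 1. INTRODUCTION

Expectile regression (Newey & Powell, 1987) and quantile regression describe the parts of a conditional distribution that lie away from its centre. For functional predictors, Liu et al. (2022) developed an expectile estimator in the reproducing kernel Hilbert space (RKHS) framework of Cai & Yuan (2012). Their theory gives the minimax prediction rate $n^{-2r/(2r+1)}$ when the tuning parameter has that same order. The exponent $r$ depends on the unknown covariance of the predictor, so in practice they choose the tuning parameter by generalized cross-validation (GCV). Their theorems do not cover the resulting estimator.

This practice is widespread. Schnabel & Eilers (2009) use asymmetrically weighted cross-validation criteria for expectile smoothing. The quantile counterpart is the generalized approximate cross-validation (GACV) of Yuan (2006), adopted for kernel quantile regression by Li, Liu & Zhu (2007). The justification comes from least squares, for which GCV (Craven & Wahba, 1979) is asymptotically optimal (Li, 1986) and remains valid in high dimensions (Patil et al., 2021).

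Much less is known for asymmetric losses. The closest earlier work is that of Reiss & Huang (2012), who observed that GACV overfits at extreme quantile levels and related this to its averaging of leverages. For parametric M-estimators, Takeuchi (1976) and Burman & Nolan (1995) identified the appropriate penalty per parameter. Rad & Maleki (2020) and Bellec (2023) estimate out-of-sample error when the dimension is comparable to the sample size, and Bellec et al. (2025) show that GCV misestimates the risk of finite ensembles. For expectiles, Farooq & Steinwart (2019) study hold-out tuning, and Bousselmi & Ciuperca (2026) study cross-validated selection of linear models. To our knowledge, no existing result says whether a kernel expectile or quantile estimator tuned by GCV or GACV is even consistent.

In this article, we show that the answer changes at a sharp threshold. Under Assumptions A1–A3 below, we find the first-order behaviour of the excess risk, the training loss and the degrees of freedom for effective dimensions up to $o(n)$. In the undersmoothed range, each degree of freedom lowers the training loss by $\kappa(2r+1)/(4r)$ times what the criterion charges for it, where $\kappa$ is an explicit index. If this factor is below one, the criterion attains the oracle risk up to a constant. If it is above one, the criterion runs to the end of the search range. For predictors with independent sub-Gaussian scores, the estimator is then inconsistent as soon as the search admits an effective dimension proportional to $n$.

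Least squares has $\kappa=1$ and always lies on the safe side, but commonly used tail levels do not. We also prove that a corrected criterion has the optimality property of Li (1986) for both losses, on ranges where the effective dimension is $o(n)$.

Section 2 gives the expansions and the threshold, and Section 3 presents the corrected criterion. Section 4 computes the critical levels for Gaussian errors and treats periodic smoothing splines. Section 5 discusses limitations. All proofs are in the Appendix.

We write $a\lesssim b$ if $a/b$ is bounded by a constant that does not depend on $n$ or on the tuning parameter. We write $a\asymp b$ if also $b\lesssim a$, and $a\ll b$ if $a/b\to0$. For a positive operator $Q$, let $\|u\|_Q^2=\langle Qu,u\rangle$. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$.

## 2. THEORETICAL PROPERTIES

We begin with the estimator and the tuning criteria, and then state the assumptions and the main results.

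### 2.1. Asymmetric Losses and Generalized Cross-Validation

Fix $\tau\in(0,1)$ and let $\rho(e)=|\tau-\mathbb 1(e<0)|\,|e|^p$, with $p=2$ for expectiles and $p=1$ for quantiles. Let $\psi$ be the right derivative of $\rho$. We observe $n$ independent copies of $(X,Y)$, where $X$ is a square-integrable process with covariance kernel $C$ and

$$Y=a_0+\int_{\mathcal T}X(t)\beta_0(t)\,dt+\varepsilon,\qquad E\{\psi(\varepsilon)\mid X\}=0. \tag{1}$$

The slope $\beta_0$ lies in an RKHS $\mathcal H(K)$. No alignment between $K$ and $C$ is required.

Let $L_{K^{1/2}}$ be the square root of the integral operator of $K$. Put $\xi=(1,L_{K^{1/2}}X)$ and $\theta=(a,L_{K^{1/2}}^{-1}\beta)$. Then $\langle\xi,\theta\rangle=a+\int X\beta$ and $\|\theta\|^2=a^2+\|\beta\|_K^2$. The estimator is

$$\hat\theta_\lambda=\arg\min_\theta\ L_n(\theta)+\lambda\|\theta\|^2,\qquad L_n(\theta)=\frac1n\sum_{i=1}^n\rho(Y_i-\langle\xi_i,\theta\rangle), \tag{2}$$

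and $\hat\beta_\lambda$ denotes its slope. Penalizing the intercept makes the minimizer unique for both losses. With $(X^*,Y^*)$ a new observation, the excess risk is

$$\mathcal E(\lambda)=E^*\{\rho(Y^*-\langle\xi^*,\hat\theta_\lambda\rangle)-\rho(\varepsilon^*)\}.$$

We also use the prediction error $\|\hat\beta_\lambda-\beta_0\|_C^2=\operatorname{Var}^*\int X^*(\hat\beta_\lambda-\beta_0)$.

The fitted values $\hat Y_i=\langle\xi_i,\hat\theta_\lambda\rangle$ are continuous, piecewise affine functions of the responses. The degrees of freedom are $\mathrm{df}(\lambda)=\sum_i\partial\hat Y_i/\partial Y_i$. For $p=2$, this is almost surely the trace of the hat matrix $G(G+n\lambda W^{-1})^{-1}$, where $G_{ij}=\langle\xi_i,\xi_j\rangle$ and $W$ is the diagonal matrix of final asymmetric weights. For $p=1$, it is almost surely the number of zero residuals (Li, Liu & Zhu, 2007).

We study criteria of the form

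$$\Gamma(\lambda)=L_n(\hat\theta_\lambda)\,\Xi\{\mathrm{df}(\lambda)/n\}, \tag{3}$$

where $\Xi:[0,1]\to[1,\infty]$ satisfies $\Xi(0)=1$ and $0<\Xi'(0)<\infty$. We set $\Gamma=\infty$ whenever $\Xi=\infty$. The choice $\Xi(x)=(1-x)^{-p}$ gives the GCV criterion of Liu et al. (2022) for $p=2$ and GACV for $p=1$. Akaike-type criteria, and versions that multiply the degrees of freedom by a constant, are also included.

### 2.2. Assumptions

- (A1) The eigenvalues $v_j$ of $K^{1/2}CK^{1/2}$ are such that $j^{2r}v_j$ has a finite positive limit for some $r>1/2$. The regression function $\langle\xi,\theta_0\rangle$ is not almost surely zero.
- (A2) With $T=E(\xi\otimes\xi)$, there is a constant $c_0$ such that $\operatorname{Var}\langle Q\xi,\xi\rangle\le c_0\|T^{1/2}QT^{1/2}\|_{\rm HS}^2$ for every bounded self-adjoint $Q$.
- (A3) Given $X$, the error has a positive, twice continuously differentiable density $f_X$ with $|(\log f_X)''|\le c_0$ and $E(\varepsilon^4\mid X)\le c_0$.

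For $Q$ of rank one, Assumption A2 is the usual kurtosis condition. Expanding the quadratic form shows that it holds whenever the standardized Karhunen–Loève scores of $X$ are independent with bounded fourth moments. Assumption A3 allows skewed and heteroscedastic errors, including errors whose shape depends on $X$.

Let $m(X)$ be the derivative of $t\mapsto E\{\psi(\varepsilon+t)\mid X\}$ at zero, and define

$$\Omega=\frac{E\psi(\varepsilon)^2}{Em(X)},\qquad \kappa=\frac{\Omega}{\Xi'(0)\,E\rho(\varepsilon)}. \tag{4}$$

Both quantities depend on the error only through its marginal law. With $w=|\tau-\mathbb 1(\varepsilon<0)|$ and $f_\varepsilon$ the marginal density,

$$\kappa_{\rm GCV}=\frac{E(w^2\varepsilon^2)}{E(w)\,E(w\varepsilon^2)},\qquad \kappa_{\rm GACV}=\frac{\tau(1-\tau)}{f_\varepsilon(0)\,E\rho(\varepsilon)}.$$

Finally, let $S=E\{m(X)\,\xi\otimes\xi\}/2$ and $N_k(\lambda)=\operatorname{tr}[\{S(S+\lambda)^{-1}\}^k]$. The effective dimension $N_1(\lambda)$ is of order $\lambda^{-1/(2r)}$. The bias, variance and total risk are represented by

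$$B(\lambda)=\|\lambda(S+\lambda)^{-1}\theta_0\|_S^2,\qquad V(\lambda)=\frac{\Omega N_2(\lambda)}{2n},\qquad R(\lambda)=B(\lambda)+V(\lambda).$$

### 2.3. Expansions and the Threshold

Fix any $q>1$ and consider the grid $\Lambda_n=\{1,q^{-1},q^{-2},\dots,\lambda_n\}$. We call the grid *moderate* if

$$n^{-2r}\ll\lambda_n\ll n^{-2r/(2r+1)}.$$

A moderate grid extends past the minimax choice of $\lambda$ and keeps the effective dimension $o(n)$. For example, $\lambda_n\asymp1/n$ is moderate for every $r>1/2$.

**Theorem 1 (Uniform expansions).** *Under Assumptions A1–A3, for a moderate grid and uniformly over $\lambda\in\Lambda_n$ with $\lambda\le n^{-1/10}$,*

$$\begin{aligned}
\mathcal E(\lambda)&=R(\lambda)+o_p\{R(\lambda)\},\\
L_n(\hat\theta_\lambda)-L_n(\theta_0)&=R(\lambda)-\Omega N_1(\lambda)/n+o_p\{R(\lambda)\},\\
\mathrm{df}(\lambda)/n&=N_1(\lambda)/n+o_p\{R(\lambda)\}.
\end{aligned} \tag{5}$$

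Since $N_2/N_1\to1-1/(2r)$ as $\lambda\to0$, Theorem 1 gives

$$\Gamma(\lambda)-L_n(\theta_0)=B(\lambda)+\gamma V(\lambda)+o_p\{R(\lambda)\},\qquad \gamma=\frac{4r/\kappa-2r-1}{2r-1}. \tag{6}$$

The criterion therefore weights the variance by $\gamma$ rather than by one, and $\gamma$ can be negative.

**Theorem 2 (Sharp threshold).** *Suppose that Assumptions A1–A3 hold and that $\hat\lambda$ minimizes $\Gamma$ over a moderate grid.*

*(i) If $\kappa<4r/(2r+1)$, then $\|\hat\beta_{\hat\lambda}-\beta_0\|_C^2=O_p(n^{-2r/(2r+1)})$ and*

$$\mathcal E(\hat\lambda)\le\{\max(\gamma,1/\gamma)+o_p(1)\}\min_{\lambda\in\Lambda_n}\mathcal E(\lambda).$$

*(ii) If $\kappa>4r/(2r+1)$, then $P(\hat\lambda=\lambda_n)\to1$. The excess risk $\mathcal E(\hat\lambda)$ has exact order $\lambda_n^{-1/(2r)}/n$ in probability, and its ratio to $\min_{\Lambda_n}\mathcal E$ tends to infinity in probability.*

For least squares, $\kappa_{\rm GCV}=\gamma=1$. Part (i) then shows that ordinary GCV is asymptotically optimal in this model, even under heteroscedasticity.

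The next result lets the effective dimension be proportional to $n$.

**Theorem 3 (Optimal rate versus inconsistency).** *Suppose that Assumptions A1 and A3 hold and that the standardized Karhunen–Loève scores of $X$ are independent and uniformly sub-Gaussian.*

*(i) If $\kappa<4r/(2r+1)$, there is a constant $t_0$ such that the conclusions of Theorem 2(i) hold whenever $t_0n^{-2r}\le\lambda_n\ll n^{-2r/(2r+1)}$.*

*(ii) If $\kappa>4r/(2r+1)$ and $\lambda_n=O(n^{-2r})$, there is a constant $c>0$ such that*

$$P\{\|\hat\beta_{\hat\lambda}-\beta_0\|_C\ge c\}\to1$$

*for every data-dependent $\hat\lambda>0$ with $\Gamma(\hat\lambda)\le\min_{\Lambda_n}\Gamma$.*

Both parts apply to a grid ending near $tn^{-2r}$ with $t$ large and fixed. Part (ii) also covers any minimizer of $\Gamma$ over $(0,\infty)$.

## 3. CORRECTED HYPERPARAMETER TUNING

Theorem 1 shows that the correct charge per degree of freedom is $\Omega/n$. This is the penalty of Takeuchi (1976) and Burman & Nolan (1995) from parametric model selection. It can be estimated from one additional fit.

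Let $\hat e_i$ be the residuals from Equation (2) at $\lambda=n^{-1/2}$, let $h_n=n^{-1/8}$, and put

$$\hat\Omega=\frac{2h_n\sum_i\psi(\hat e_i)^2}{\sum_i\{\psi(\hat e_i+h_n)-\psi(\hat e_i-h_n)\}},\qquad \Gamma^*(\lambda)=L_n(\hat\theta_\lambda)+\hat\Omega\,\frac{\mathrm{df}(\lambda)}n. \tag{7}$$

We set $\hat\Omega=0$ if the denominator vanishes.

**Theorem 4 (Asymptotic optimality).** *Under Assumptions A1–A3, let $\hat\lambda$ minimize $\Gamma^*$ over a moderate grid. For both losses and every fixed $\tau\in(0,1)$,*

$$\frac{\mathcal E(\hat\lambda)}{\min_{\lambda\in\Lambda_n}\mathcal E(\lambda)}\to1\quad\text{in probability},$$

*and $\|\hat\beta_{\hat\lambda}-\beta_0\|_C^2=O_p(n^{-2r/(2r+1)})$.*

With $\lambda_n\asymp1/n$, this procedure needs no knowledge of $r$, $C$ or the error law, and it does not split the sample.

## 4. EXAMPLES

### 4.1. Gaussian Errors

Let $\varepsilon=\sigma(Z-z_\tau)$ be independent of $X$, where $Z$ is standard normal and $z_\tau$ is its $\tau$th expectile or quantile, according to the loss.

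**Proposition 1.** *For these errors,*

$$\kappa_{\rm GCV}=1+z_\tau^2\int_0^1\sqrt{\frac{1-t}{1+t}}\;e^{z_\tau^2t/(1+t)}\,dt,\qquad \kappa_{\rm GACV}=\int_0^1\frac{e^{z_\tau^2t/(1+t)}}{\sqrt{1-t^2}}\,dt.$$

*Both indices increase strictly and without bound as $|\tau-1/2|$ increases.*

The proof shows that $1/\kappa$ is the asymptotic efficiency of the sample expectile or quantile relative to the sample mean. The criterion thus succeeds when this efficiency exceeds $1/2+1/(4r)$ and fails when it is smaller. Table 1 gives the resulting critical levels.

TABLE 1: Critical levels $\tau^*$ for Gaussian errors, rounded to three decimals. The criterion fails, in the sense of Theorems 2(ii) and 3(ii), when $\max(\tau,1-\tau)>\tau^*$.

| | $r=1$ | $r=2$ | $r=3$ | $r\to\infty$ |
|---|---|---|---|---|
| Threshold $4r/(2r+1)$ | 4/3 | 8/5 | 12/7 | 2 |
| Expectiles with GCV | 0.860 | 0.913 | 0.926 | 0.948 |
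| Quantiles with GACV | fails at all levels | 0.589 | 0.688 | 0.791 |

At the median, $\kappa_{\rm GACV}=\pi/2$. GACV therefore fails at every level when $r<\pi/(8-2\pi)\approx1.83$. The expectile levels $0.2$, $0.5$ and $0.8$ used in the Gaussian simulations of Liu et al. (2022) are on the safe side for every $r\ge1$.

### 4.2. Smoothing Splines

The same threshold appears in ordinary nonparametric regression, although we prove it there on a shorter range.

**Theorem 5 (Kernel smoothing).** *Let $Y=\theta_0(X)+\varepsilon$, where $\theta_0\in\mathcal H(K)$ is not almost surely zero. Suppose that $\varepsilon$ is independent of $X$, satisfies Assumption A3 and has $E\psi(\varepsilon)=0$. Suppose that the Mercer expansion of $K$ under the law of $X$ has uniformly bounded eigenfunctions, and eigenvalues as in Assumption A1. Take $\xi=K(X,\cdot)$ in Equation (2). Then Theorems 1, 2 and 4 hold for grids with $n^{-r}\ll\lambda_n\ll n^{-2r/(2r+1)}$, with squared $L_2$ error in place of prediction error.*

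Periodic splines with a uniform design satisfy these conditions, and cubic splines correspond to $r=2$. With Gaussian errors, GACV for these splines selects the smallest grid point unless $\tau$ lies between about $0.41$ and $0.59$.

## 5. DISCUSSION

A miscalibrated penalty per degree of freedom might be expected to cost only a constant factor in risk. We have shown that this is true below the threshold $4r/(2r+1)$ and false above it. The tail levels that motivate expectile and quantile regression can lie above it even when the errors are Gaussian and homoscedastic.

The results have several limits. They are asymptotic, concern a fixed slope and a fixed level, and leave open the case $\kappa=4r/(2r+1)$. Assumption A3 excludes errors whose support has an endpoint, and the penalty in Equation (2) has no null space. For smoothing splines we prove the loss of rate optimality, but not inconsistency.

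The positive results also require a lower end to the search range. For GACV, some such restriction is unavoidable. If $G$ is nonsingular, the quantile fit interpolates for all $\lambda$ below some $\lambda_*>0$, and GACV tends to zero as $\lambda\downarrow\lambda_*$. For expectiles below the threshold, we do not determine what an entirely unrestricted search does.

## APPENDIX

For $\lambda\in(0,1]$, write $A=S+\lambda$, $N=N_1(\lambda)$, $b=-\lambda A^{-1}\theta_0$ and $\hat u=\hat\theta_\lambda-\theta_0$. Let $s_X=-f_X'/f_X$ and $T_n=n^{-1}\sum_i\xi_i\otimes\xi_i$, and put

$$g=\frac1n\sum_i\psi(\varepsilon_i)\xi_i,\qquad g_s=\frac1n\sum_is_{X_i}(\varepsilon_i)\xi_i,\qquad u^*=b+\tfrac12A^{-1}g.$$

To cover Theorem 5 at the same time, let $\omega=1$ in the functional model and $\omega=N$ in the setting of Theorem 5. Define

$$\delta=\omega(\lambda+N/n),\qquad M=\min(\delta^{-1/30},\log^2n),\qquad U=\{u:\|u-b\|_A\le M\sqrt R\}.$$

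In Lemmas A1–A4, $M$ is assumed to exceed a sufficiently large constant. In particular, $N\le n$.

*The error law.* Integrating $f_X(e+t)\ge f_X(e)\exp\{-s_X(e)t-c_0t^2/2\}$ over $t$ gives $f_X(e)\lesssim\exp\{-s_X(e)^2/(2c_0)\}$. Hence $f_X$ and $f_X'$ are uniformly bounded. By the moment condition, $f_X\gtrsim1$ at some point of a fixed interval, and $s_X$ is bounded at that point. It follows that $|s_X(e)|\lesssim1+|e|$ and $f_X(0)\gtrsim1$.

Consequently $m(X)\asymp1$, $S\asymp T$ as quadratic forms, and $\psi(\varepsilon)$ and $s_X(\varepsilon)$ have bounded conditional fourth moments. Integration by parts gives $E\{s_X(\varepsilon)\mid X\}=0$ and $E\{\psi(\varepsilon)s_X(\varepsilon)\mid X\}=m(X)$.

Let

$$\ell(e,t)=\rho(e-t)-\rho(e)+\psi(e)t=\int_0^t\{\psi(e)-\psi(e-x)\}\,dx.$$

This function is nonnegative, convex in $t$ and zero at $t=0$. With $d_h(e)=2h+\mathbb 1(|e|\le h)$, we have

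$$|\psi(e)-\psi(e-x)|\le d_{|x|}(e),\qquad E\{\ell(\varepsilon,t)\mid X\}=m(X)t^2/2+O(|t|^3). \tag{8}$$

The second relation uses the bounds on $f_X$ and $f_X'$. Define

$$D(u)=\frac1n\sum_i\ell(\varepsilon_i,\langle\xi_i,u\rangle)-\|u\|_S^2.$$

Then

$$L_n(\theta_0+u)-L_n(\theta_0)=-\langle g,u\rangle+\|u\|_S^2+D(u). \tag{9}$$

Up to a term free of $u$, the objective in Equation (2) therefore equals $\|u-u^*\|_A^2+D(u)$.

*The spectrum.* In the functional model, $T$ is a rank-one perturbation of $T_0=\operatorname{Cov}(\xi)$, whose nonzero eigenvalues are the $v_j$. Write $S=T^{1/2}\{Em(X)/2+P\}T^{1/2}$ with $P$ bounded. For finite-rank self-adjoint $Q$,

$$\operatorname{tr}(PT^{1/2}QT^{1/2})=\operatorname{Cov}\{m(X)/2,\langle Q\xi,\xi\rangle\}.$$

Assumption A2 thus shows that $P$ is Hilbert–Schmidt on the closure of the range of $T$. In Theorem 5, $P=0$.

Split $P$ into a finite-rank part and a part of arbitrarily small norm. The min–max principle shows that the $j$th eigenvalue of $S$ is asymptotic to $v_jEm(X)/2$. Riemann sums now give $N_k\sim c\lambda^{-1/(2r)}\int_0^\infty(1+x^{2r})^{-k}dx$ as $\lambda\to0$, with $c$ free of $k$. Hence $N_2/N_1\to1-1/(2r)$. Since $S\theta_0\ne0$, we also have

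$$N\asymp N_2\asymp\lambda^{-1/(2r)},\qquad \lambda^2\lesssim B\le\|b\|_A^2\lesssim\lambda,\qquad nR\gtrsim n^{1/(4r+1)},\qquad R\lesssim\delta. \tag{10}$$

**Lemma A1.** *(a) For every $u$, $E|\langle\xi,u\rangle|^3\lesssim\sqrt\omega\,\|u\|_S^2\|u\|_A$. Moreover, $E\|\xi\|_{A^{-1}}^4\lesssim N^2$ and $E\|A^{-1/2}T_nA^{-1/2}\|\lesssim1+N/\sqrt n$.*

*(b) The variables $\|g\|_{A^{-1}}^2$ and $\|g_s\|_{A^{-1}}^2$ have means $O(N/n)$ and standard deviations $O(\sqrt N/n)$. Each of*

$$\|u^*\|_S^2-R,\qquad\langle g,u^*\rangle-\Omega N/n,\qquad\langle g_s,u^*-b\rangle-N/n$$

*has second moment $O(R/n)$.*

*Proof.* Apply Assumption A2 with $Q=u\otimes u$ and with $Q=A^{-1}$. In Theorem 5, use instead the bound $\|\xi\|_{A^{-1}}^2\lesssim N$, which follows from the bounded eigenfunctions. In both cases, $E\langle\xi,u\rangle^4\lesssim\omega\|u\|_S^2\|u\|_A^2$ and $E\|\xi\|_{A^{-1}}^4\lesssim N^2$. The Cauchy–Schwarz inequality gives the third-moment bound. The last claim in (a) follows from $E\|A^{-1/2}(T_n-T)A^{-1/2}\|_{\rm HS}^2\lesssim N^2/n$.

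For (b), let $Q$ be $A^{-1}$ or $A^{-1}SA^{-1}$. Then $E\langle\xi_1,Q\xi_2\rangle^2=\|T^{1/2}QT^{1/2}\|_{\rm HS}^2\lesssim N$. For $g_1,g_2\in\{g,g_s\}$, expand $n\langle g_1,Qg_2\rangle$ as a double sum. Its diagonal part has mean $O(N)$ and variance $O(N^2/n)$. Its off-diagonal part has mean zero and variance $O(N)$.

We need two of the means more precisely. First, $E\,n\langle g_s,A^{-1}g\rangle=E\{m(X)\|\xi\|_{A^{-1}}^2\}=2N$. Second,

$$E\,n\langle g,Qg\rangle=2\Omega\operatorname{tr}(SQ)+\operatorname{Cov}\big[E\{\psi(\varepsilon)^2\mid X\}-\Omega m(X),\ \langle Q\xi,\xi\rangle\big].$$

The covariance is $O(\sqrt N)$ by Assumption A2, and it is zero in Theorem 5. The cross terms $\langle g,b\rangle$ and $\langle g,A^{-1}Sb\rangle$ have second moments $O(B/n)$. Substituting $u^*=b+A^{-1}g/2$ completes the proof. ■

The next lemma uses truncation to obtain a one-sided bound, in the spirit of Mendelson (2018). An upper bound on $D$ is needed only at the single point $u^*$.

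**Lemma A2.** *Let $\Upsilon=\sup_{u\in U}\{-D(u)\}_++\{D(u^*)\}_+$. Then $E\Upsilon\lesssim R/M^2$.*

*Proof.* On $U$, we have $\|u\|_S^2\lesssim M^2R$ and $\omega\|u\|_A^2\lesssim M^2\delta$. Lemma A1 gives

$$E|\langle\xi,u\rangle|^3\lesssim M^3R\sqrt\delta,\qquad u\in U. \tag{11}$$

Let $h=\delta^{1/4}$, and let $D^h$ be defined as $D$ but with each $\langle\xi_i,u\rangle$ clipped to $[-h,h]$. Convexity of $\ell$ gives $D\ge D^h$. By Equations (8) and (11),

$$\sup_U|ED^h(u)|\lesssim M^3R\sqrt\delta/h.$$

The $i$th clipped summand is $d_h(\varepsilon_i)$-Lipschitz in $\langle\xi_i,u\rangle$, and $E\{d_h(\varepsilon)^2\mid X\}\lesssim h$. Centre the process at $u=b$, symmetrize with independent signs $\sigma_i$, and apply the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12). This yields

$$E\sup_U|D^h-ED^h|\lesssim\sqrt{\frac{hB}n}+M\sqrt R\;E\Big\|\frac1n\sum_i\sigma_id_h(\varepsilon_i)\xi_i\Big\|_{A^{-1}}\lesssim MR\sqrt h.$$

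Since $\delta\le M^{-30}$, we obtain

$$E\sup_U|D^h(u)|\lesssim R/M^2. \tag{12}$$

This bounds the first term of $\Upsilon$.

For the second term, let $u'=u^*-\psi(\varepsilon_1)A^{-1}\xi_1/(2n)$, which is independent of the first observation. Write $\langle\xi_1,u^*\rangle=t+x$, where $t=\langle\xi_1,u'\rangle$. By Lemma A1,

$$Et^2\lesssim R,\qquad E|t|^3\lesssim R\sqrt\delta,\qquad Ex^2\lesssim(N/n)^2\lesssim R^2.$$

Equation (8) and the inequality $E\|u'\|_S^2\le E\|u^*\|_S^2$ give $E\ell(\varepsilon_1,t)\le E\|u^*\|_S^2+O(R\sqrt\delta)$. Moreover,

$$|\ell(\varepsilon_1,t+x)-\ell(\varepsilon_1,t)|\le|x|\,d_{|t|+|x|}(\varepsilon_1),$$

and

$$P(|\varepsilon_1|\le|t|+|x|)\le P(|\varepsilon_1|\le R^{1/3})+P(|t|+|x|>R^{1/3})\lesssim R^{1/3}.$$

Exchangeability and the Cauchy–Schwarz inequality now give $ED(u^*)\le O(R\delta^{1/6})=O(R/M^2)$.

Finally,

$$\{-D(u^*)\}_+\le\sup_U|D^h|+\|u^*\|_S^2\,\mathbb 1(u^*\notin U).$$

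Lemma A1 gives $E\|u^*\|_S^4\lesssim R^2$ and $P(u^*\notin U)\lesssim M^{-4}$. The negative part of $D(u^*)$ thus has mean $O(R/M^2)$, and hence so does the positive part. ■

**Lemma A3.** *If $O$ is the event that $\hat u$ lies in the interior of $U$, then*

$$E\big[\{\mathrm{df}(\lambda)-n\langle g_s,\hat u-b\rangle\}^2\,\mathbb 1_O\big]\lesssim M^2nR\,(1+N/\sqrt n).$$

*Proof.* Condition on the predictors. For a bounded Lipschitz map $F:\mathbb R^n\to\mathbb R^n$, put $\mathcal SF(e)=\sum_is_{X_i}(e_i)F_i(e)-\operatorname{div}F(e)$. Evaluated at the error vector, it satisfies $E\,\mathcal SF=0$ and

$$E(\mathcal SF)^2=E\sum_is_{X_i}'(\varepsilon_i)F_i^2+E\operatorname{tr}\{(\nabla F)^2\}. \tag{13}$$

This is the second-order Stein identity, which Bellec & Zhang (2021) used to study degrees of freedom. For smooth $F$, it follows by using $E(\chi\,\mathcal SF)=E(\nabla\chi\cdot F)$ twice, together with $\partial_j\mathcal SF=s_{X_j}'F_j+\mathcal S(\partial_jF)$. Mollification extends it to Lipschitz $F$.

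Choose smooth losses $\rho_k\to\rho$ locally uniformly, each with second derivative bounded between two positive constants. Let $u_k(e)$ minimize

$$\frac1n\sum_i\rho_k(e_i-\langle\xi_i,u\rangle)+\lambda\|\theta_0+u\|^2\quad\text{over }u\in U,$$

and let $F_k(e)$ have coordinates $\langle\xi_i,u_k(e)-b\rangle$.

Compare the optimality conditions at two error vectors. Monotonicity of the subdifferential of the constrained penalty gives

$$\sum_iw_i(\Delta e_i-\Delta F_{k,i})\,\Delta F_{k,i}\ge0,$$

where $\Delta$ denotes the difference between the two solutions or error vectors and the $w_i$ are difference quotients of $\rho_k'$. Hence $F_k$ is Lipschitz. At a point of differentiability, its Jacobian $H$ satisfies $\|Hx\|_w^2\le\langle x,Hx\rangle_w$ in the inner product weighted by the values of $\rho_k''$ at the residuals. Summing over an orthonormal basis for this inner product bounds the squared Hilbert–Schmidt norm of $H$ by $\operatorname{tr}H$. In particular, $\operatorname{tr}(H^2)\le\operatorname{tr}H$.

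Because $u_k\in U$, we have

$$E\operatorname{tr}H=E\,n\langle g_s,u_k-b\rangle\le nM\sqrt R\,E\|g_s\|_{A^{-1}},\qquad \|F_k\|^2\le nM^2R\,\|A^{-1/2}T_nA^{-1/2}\|.$$

Equation (13) therefore gives, for every $k$ and conditionally on the predictors,

$$E(\mathcal SF_k)^2\le c_0nM^2R\,\|A^{-1/2}T_nA^{-1/2}\|+nM\sqrt R\,E\|g_s\|_{A^{-1}}. \tag{14}$$

The set $O$ is open in the space of error vectors. On it, strong convexity shows that $F_k$ converges pointwise and boundedly to the piecewise affine map $F=(\langle\xi_i,\hat u-b\rangle)_i$. For $\chi\in C_c^1(O)$,

$$E(\chi\,\mathcal SF_k)=E(\nabla\chi\cdot F_k)\to E(\nabla\chi\cdot F)=E(\chi\,\mathcal SF).$$

Such functions are dense in $L_2(O)$, so $E\{(\mathcal SF)^2\mathbb 1_O\}$ obeys the bound in Equation (14). Since $\mathcal SF=n\langle g_s,\hat u-b\rangle-\mathrm{df}(\lambda)$, averaging over the predictors and applying Lemma A1 proves the claim. ■

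**Lemma A4.** *There is a constant $c>0$ such that, outside an event of probability $O(n^{-c})$, the inequality $\Upsilon\le R/M$ implies the following. The three expansions in Equation (5) hold with remainders $O(R/\sqrt M)$, and*

$$\|\hat u\|_S^2=R+O(R/\sqrt M),\qquad\|\hat u\|_A^2\lesssim\lambda+N/n.$$

*Proof.* Recall that $M\le\log^2n$ and $nR\gtrsim n^{1/(4r+1)}$. By Chebyshev's inequality and Lemmas A1 and A3, outside an event of probability $O(n^{-c})$:

- $\|g\|_{A^{-1}}^2+\|g_s\|_{A^{-1}}^2\lesssim R$;
- the three differences in Lemma A1(b) are at most $R/M$ in absolute value;
- $|\mathrm{df}(\lambda)/n-\langle g_s,\hat u-b\rangle|\,\mathbb 1_O\le R/M$.

For large $M$, the $A$-ball of radius $\sqrt R$ about $u^*$ then lies in the interior of $U$. On this ball, the objective exceeds its value at $u^*$ by at least $\|u-u^*\|_A^2-\Upsilon$, which is positive on the boundary. By convexity, as in Hjort & Pollard (1993), $\hat u$ lies inside the ball. Thus $O$ occurs and

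$$\|\hat u-u^*\|_A^2\le R/M,\qquad -R/M\le D(\hat u)\le D(u^*)\le R/M.$$

Replacing $u^*$ by $\hat u$ changes each of $\|u^*\|_S^2$, $\langle g,u^*\rangle$ and $\langle g_s,u^*-b\rangle$ by $O(R/\sqrt M)$. Equation (9) gives the expansion of the training loss, and the third item above gives that of the degrees of freedom. Equations (8) and (11) give $\mathcal E(\lambda)=\|\hat u\|_S^2+O(R/M)$. The bound on $\|\hat u\|_A$ follows from Equation (10). ■

*Proof of Theorem 1.* By Lemma A2, $P(\Upsilon>R/M)\lesssim1/M\le\delta^{1/30}+\log^{-2}n$. The grid has $O(\log n)$ points. By Equation (10), the sum of $\delta^{1/30}$ over grid points $\lambda\le n^{-1/10}$ is bounded by two geometric series, whose largest terms tend to zero. A union bound and Lemma A4 complete the proof. ■

We next exclude large values of $\lambda$. At $\lambda=n^{-1/2}$ we have $N\ll\sqrt n$, so Lemma A1(a) gives

$$\frac1n\sum_i\langle\xi_i,u\rangle^2\le O_p(1)\,\big(\|u\|_S^2+n^{-1/2}\|u\|^2\big)\quad\text{simultaneously for all }u. \tag{15}$$

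**Lemma A5.** *With probability tending to one, every $\lambda>n^{-1/10}$ satisfies $L_n(\hat\theta_\lambda)-L_n(\theta_0)\gtrsim n^{-1/5}$ and $\mathcal E(\lambda)\ge n^{-1/2}/2$.*

*Proof.* Apply Lemmas A2 and A4 at $\lambda=n^{-1/10}$, where $B\gtrsim n^{-1/5}\gg N/n$. They give the first inequality and $\|\hat\theta_\lambda\|\lesssim1$ at this value. As $\lambda$ increases, the training loss is nondecreasing and $\|\hat\theta_\lambda\|$ is nonincreasing. Both bounds therefore extend to all larger $\lambda$.

Uniformly over $u$ with $\|u\|\lesssim1$ and $\|u\|_S^2\le n^{-1/2}$, Equation (15) gives

$$L_n(\theta_0+u)-L_n(\theta_0)\le\frac1n\sum_i|\langle\xi_i,u\rangle|\,\{|\psi(\varepsilon_i)|+2|\langle\xi_i,u\rangle|+1\}=O_p(n^{-1/4}).$$

Hence $\|\hat u\|_S^2>n^{-1/2}$ for all $\lambda>n^{-1/10}$, with probability tending to one. Shrink $\hat u$ towards zero until $\|u\|_S^2=n^{-1/2}$. By convexity, this does not increase the excess risk. By Equation (8) and Lemma A1(a) at $\lambda=n^{-1/2}$, the excess risk at the shrunken point is $\{1+o(1)\}n^{-1/2}$. ■

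*Proof of Theorem 2.* Uniformly over grid points $\lambda\le n^{-1/10}$, we have $L_n(\hat\theta_\lambda)\to E\rho(\varepsilon)$ and $\mathrm{df}(\lambda)/n=O_p(R)=o_p(1)$. Expanding $\Xi$ at zero and using Theorem 1 gives

$$\Gamma(\lambda)-L_n(\theta_0)=R+(1/\kappa-1)\,\Omega N/n+o_p(R).$$

Since $\Omega N/n=\{4r/(2r-1)+o(1)\}V$, this is Equation (6).

The grid contains a point of order $n^{-2r/(2r+1)}$, at which $R\lesssim n^{-2r/(2r+1)}\ll n^{-1/2}$. Because $\Gamma(\lambda)\ge L_n(\hat\theta_\lambda)$, Lemma A5 shows that the minimizers of both $\Gamma$ and $\mathcal E$ are at most $n^{-1/10}$, with probability tending to one.

If $\gamma>0$, then $\min(\gamma,1)R\le B+\gamma V\le\max(\gamma,1)R$. Equation (6) gives $R(\hat\lambda)\le\{\max(\gamma,1/\gamma)+o_p(1)\}\min R$, where the minimum is over grid points up to $n^{-1/10}$. Part (i) follows from Theorem 1, Lemma A4 and the bound $\|\hat\beta_\lambda-\beta_0\|_C^2\lesssim\|\hat u\|_S^2$.

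Now let $\gamma<0$. Since $B(\lambda_n)\lesssim\lambda_n\ll V(\lambda_n)$, the right-hand side of Equation (6) at $\lambda_n$ is $\{\gamma+o_p(1)\}V(\lambda_n)$. At every other grid point up to $n^{-1/10}$, it is at least

$$\{\gamma-o_p(1)\}V(q\lambda_n)=\{\gamma q^{-1/(2r)}-o_p(1)\}V(\lambda_n),$$

which is larger with probability tending to one. Thus $P(\hat\lambda=\lambda_n)\to1$. Theorem 1 then gives $\mathcal E(\hat\lambda)=\{1+o_p(1)\}V(\lambda_n)$, and $V(\lambda_n)\asymp\lambda_n^{-1/(2r)}/n\gg n^{-2r/(2r+1)}$. ■

*Proof of Theorem 3.* The Hanson–Wright inequality (Rudelson & Vershynin, 2013) concerns a vector $z$ of independent, standardized, uniformly sub-Gaussian variables. It states that $|z^\top\Sigma z-\operatorname{tr}\Sigma|\lesssim\|\Sigma\|_{\rm HS}\sqrt x+\|\Sigma\|x$ with probability at least $1-2e^{-x}$. It extends to trace-class $\Sigma$ by approximation.

Let $\xi_i^\circ=\xi_i-E\xi$. For a positive operator $Q$ and an index set $I$ of size $k$, let $G_I^Q=(\langle Q\xi_i^\circ,\xi_j^\circ\rangle)_{i,j\in I}$ and $\Sigma=T_0^{1/2}QT_0^{1/2}$. For a unit vector $\alpha$, the sum $\sum_{i\in I}\alpha_i\xi_i^\circ$ again has independent sub-Gaussian scores. A union bound over a $1/4$-net of at most $9^k$ unit vectors gives

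$$\|G_I^Q-(\operatorname{tr}\Sigma)\,\mathrm{Id}\|\lesssim\|\Sigma\|_{\rm HS}\sqrt{k+x}+\|\Sigma\|(k+x) \tag{16}$$

with probability at least $1-2e^{-x}$.

*Step 1: the expansions hold with probability tending to one on the wider range.* Consider grid points in $[t_0n^{-2r},n^{-1/10}]$, with $t_0$ large. Those with $M=\log^2n$ are handled as in Theorem 1. At the others, $\delta>\log^{-60}n$, so $R\asymp N/n\asymp\delta=M^{-30}$ and $\|u\|_A^2\lesssim M^2R$ on $U$.

The clipped summands in Lemma A2 lie in $[0,3]$. Equation (12) and the bounded differences inequality therefore give $\sup_U|D^h|\lesssim R/M^2$, except with probability $O(1/n)$.

Now take $Q=A^{-1}$ in Equation (16), and note that $\|E\xi\|_{A^{-1}}\lesssim1$. A union bound over all $I$ of size $k$ gives

$$\sum_{i\in I}\langle\xi_i,u\rangle^2\lesssim\{N+k\log(en/k)\}\|u\|_A^2$$

for all such $I$ and all $u$, except with probability $2e^{-k}$. With $k=n$, this shows that for each $u\in U$ at most $\nu n$ indices have $|\langle\xi_i,u\rangle|>h$, where $\nu\asymp M^2\sqrt\delta$. Use the bound again with $k=\lceil\nu n\rceil$. Since $\ell(e,t)\le3t^2/h$ for $|t|>h$,

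$$\sup_U(D-D^h)\lesssim\frac{M^2R}h\,\{\delta+\nu\log(e/\nu)\}\lesssim M^4R\,\delta^{1/4}\log(1/\delta)\lesssim R/M^2.$$

Outside the exceptional event of Lemma A4 we have $u^*\in U$, and hence $\Upsilon\le R/M$.

It follows that, with probability tending to one, the conclusions of Lemma A4 hold at all these grid points simultaneously. For any $\zeta>0$, we can thus choose $t_0$ so that Equation (6) holds on this range with remainder at most $\zeta R$ in absolute value.

*Step 2: proof of (i).* Take $\zeta<\min(\gamma,1)/2$. Grid points below $1/n$ have $R\gtrsim n^{-1+1/(2r)}\gg n^{-2r/(2r+1)}$. By Step 1, with probability tending to one they minimize neither $\Gamma$ nor $\mathcal E$. Apply Theorem 2(i) to the moderate grid $\Lambda_n\cap[1/n,1]$.

*Step 3: proof of (ii).* We show that the selected fit overfits while having a controlled norm. That these two properties together force inconsistency is an idea also used by Haas et al. (2023).

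For $t$ large and fixed, the grid contains a point in $[tn^{-2r},qtn^{-2r})$. At this point $B\to0$ and $V\asymp1$. Since $\gamma<0$, Step 1 provides $c_1>0$ such that, with probability tending to one,

$$L_n(\hat\theta_{\hat\lambda})\le\Gamma(\hat\lambda)\le L_n(\theta_0)-c_1. \tag{17}$$

From now on, $\hat u=\hat\theta_{\hat\lambda}-\theta_0$.

To bound $\|\hat u\|$, let $d$ be a large fixed multiple of $n$. Choose a $d$-dimensional subspace that is orthogonal to $E\xi$ and lies in the span of the first $d+1$ eigenvectors of $T_0$. Let $Q$ be the inverse of the compression of $T_0$ to this subspace, extended by zero. Then $\Sigma$ is a projection of rank $d$, $Q\,E\xi=0$ and $\|Q\|\le1/v_{d+1}$. Equation (16) with $k=x=n$ shows that, with probability tending to one, the smallest eigenvalue of $G$ is at least $dv_{d+1}/2\gtrsim n^{1-2r}$.

The parameter $\theta_0+\sum_i(G^{-1}\varepsilon)_i\xi_i$ has zero training loss, and its squared distance from $\theta_0$ is $\varepsilon^\top G^{-1}\varepsilon\lesssim n^{2r}$. No $\hat\theta_\lambda$ has a larger norm than this parameter. Hence $\|\hat u\|^2\lesssim n^{2r}$ with probability tending to one.

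By convexity, Equation (17) implies $\langle g,\hat u\rangle\ge c_1$. Let bars denote sample means, and put $g^\circ=g-\bar\psi\bar\xi$. Equation (17) bounds the mean absolute residual, so $\langle\bar\xi,\hat u\rangle=O_p(1)$. As $\bar\psi=o_p(1)$, we obtain $\langle g^\circ,\hat u\rangle\ge c_1/2$ with probability tending to one.

Fix $z>0$ and let $Q_z=(T_0+zn^{-2r})^{-1}$, so that $\operatorname{tr}(T_0Q_z)\lesssim z^{-1/(2r)}n$. Write $g^\circ=n^{-1}\sum_i\psi(\varepsilon_i)\xi_i^\circ-\bar\psi\bar\xi^\circ$. The second term has $Q_z$-norm $o_p(1)$. By the calculation in Lemma A1(b), the squared $Q_z$-norm of the first term has mean $O(z^{-1/(2r)})$ and variance tending to zero. The Cauchy–Schwarz inequality therefore gives, with probability tending to one,

$$c_1^2/4\le\|g^\circ\|_{Q_z}^2\big(\|\hat u\|_{T_0}^2+zn^{-2r}\|\hat u\|^2\big)\le c_2\,z^{-1/(2r)}\big(\|\hat\beta_{\hat\lambda}-\beta_0\|_C^2+z\big),$$

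where $c_2$ does not depend on $z$. Because $r>1/2$, we can choose $z$ with $c_2z^{1-1/(2r)}\le c_1^2/8$. The result follows. ■

*Proof of Theorem 4.* Let $\Delta_i=\varepsilon_i-\hat e_i$. Lemmas A2 and A4 at $\lambda=n^{-1/2}$, together with Equation (15), give $n^{-1}\sum_i\Delta_i^2=O_p(n^{-1/2})$. For $x\in\{0,\pm h_n\}$, Equation (8) gives

$$|\psi(\hat e_i+x)-\psi(\varepsilon_i+x)|\le2|\Delta_i|+\mathbb 1(|\varepsilon_i+x|\le n^{-1/6})+\mathbb 1(|\Delta_i|>n^{-1/6}).$$

Both the average and the average square of the right-hand side are $O_p(n^{-1/6})=o_p(h_n)$. We may therefore replace $\hat e_i$ by $\varepsilon_i$ in Equation (7).

The average of $\psi(\varepsilon_i)^2$ tends to $E\psi(\varepsilon)^2$. The average of $\{\psi(\varepsilon_i+h_n)-\psi(\varepsilon_i-h_n)\}/(2h_n)$ has mean $Em(X)+O(h_n)$ and variance $O\{1/(nh_n)\}$. Hence $\hat\Omega\to\Omega$ in probability.

Theorem 1 now shows that $\Gamma^*$ satisfies Equation (6) with $\gamma=1$. Since $\Gamma^*(\lambda)\ge L_n(\hat\theta_\lambda)$, the proof of Theorem 2(i) applies. ■

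*Proof of Proposition 1.* The index is scale invariant, so take $\sigma=1$ and write $z=z_\tau$. Homogeneity of $\rho$ and Gaussian integration by parts give $pE\rho(\varepsilon)=E\{\varepsilon\psi(\varepsilon)\}=E\{Z\psi(\varepsilon)\}=m$. Thus $\kappa=E\psi(\varepsilon)^2/m^2$, which is the asymptotic variance of the corresponding location estimator.

Let $\phi$ be the standard normal density and let $H_k$ be the monic Hermite polynomials. For $p=1$, we have $E\{\psi(\varepsilon)H_k(Z)\}=\phi(z)H_{k-1}(z)$ for $k\ge1$. For $p=2$, the expectile equation shows that $\psi(\varepsilon)$ is proportional to $(Z-z)E(Z-z)_++z(Z-z)_+$. The inner products of this variable with $H_k(Z)$ are $\phi(z)$ for $k=1$ and $z\phi(z)H_{k-2}(z)$ for $k\ge2$. Parseval's identity gives

$$\kappa_{\rm GACV}=\sum_{j\ge0}\frac{H_j(z)^2}{(j+1)!},\qquad\kappa_{\rm GCV}=1+z^2\sum_{j\ge0}\frac{H_j(z)^2}{(j+2)!}.$$

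Mehler's formula states that $\sum_jH_j(z)^2t^j/j!=(1-t^2)^{-1/2}e^{z^2t/(1+t)}$ for $|t|<1$. Integrating it over $(0,1)$ against $1$ and against $1-t$ gives the two expressions. Both increase strictly and without bound in $|z|$, and $|z_\tau|$ increases with $|\tau-1/2|$. ■

*Proof of Theorem 5.* Lemmas A1–A5 were proved in this setting with $\omega=N$. Here $\delta\asymp\lambda^{1-1/(2r)}+\lambda^{-1/r}/n$. The condition $\lambda_n\gg n^{-r}$ makes the sum of $\delta^{1/30}$ over grid points up to $n^{-1/10}$ tend to zero. The proofs of Theorems 1, 2 and 4 then apply without change. ■
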